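# Online multi-group learning with coarse and late timestamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner serving a single group does not need to know the order in which past examples arrived. We determine how much of this order is needed when groups overlap. In our model, examples carry coarse timestamps, and the order among examples with the same timestamp is released later or never. For every such schedule, the optimal worst-case multi-group regret over $T$ rounds is $\sqrt{T+V}$ up to logarithmic factors, where $V$ is the largest number of pairs of rounds that are tied at any one time. With timestamps of resolution $m$ alone, the regret is $\tilde\Theta(\sqrt{mT})$, as if the labels were delayed by $m$ rounds. If the order is also released every $L$ rounds, it falls to $\tilde\Theta(\sqrt{T+mL})$. The upper bound holds for arbitrary sequences and adapts to the size of each group. The lower bound holds for i.i.d. contexts, two hypotheses and $O(\log T)$ groups.

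## 1 Introduction

In online multi-group learning [BL20], one sequence of predictions must compete, on each group in a family $\mathcal G$, with the hypothesis in $\mathcal H$ that is best for that group. Deng, Hsu and Liu [DHL24] give two kinds of algorithm for this problem, and the two use the past differently.

Their algorithm for i.i.d. data retrains a batch learner in every round. Its guarantee is unchanged if the training set is shuffled first. Their algorithms for adversarial labels instead search for a group on which the learner's own earlier predictions were poor. Each prediction then depends on all earlier predictions, so recomputing it from the data requires the exact order of arrival. This distinction does not arise with a single group: exponential weights depends only on the multiset of past examples, even against an adversary.

This suggests a question: *how accurately, and how soon, must a multi-group learner know the order of its data?*

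The question matters whenever predictors are rebuilt from stored records. A record may carry only a date. Recent examples may be available only as aggregates collected from many servers, with a merged log produced later. We show that overlapping groups make the order valuable, and that a single parameter of the logging schedule determines its value.

### 1.1 Summary of Results

The rounds are divided into consecutive *blocks* of lengths $m_1,\dots,m_B$. The learner sees every example as soon as its round ends, and knows which block it belongs to. The order inside a block is released at a specified later time, and until then the block is *pending*. Let
$$V=\text{the maximum over time of}\sum_{b\text{ pending}}m_b^2 .$$

1. **An algorithm that pays only for the peak backlog.** For every schedule and every sequence, we obtain regret $\tilde O(\sqrt{T_g}+\sqrt V)$ on each group $g$, where $T_g$ is the number of rounds in $g$ (Theorem 4.1). The notation hides logarithms of $T$, $|\mathcal G|$ and $|\mathcal H|$. The result extends to infinite VC classes with smooth contexts (Corollary 4.2).

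2. **A matching lower bound for every schedule.** Every learner, with unlimited computation, has worst-case regret $\Omega(\sqrt T+\sqrt V/\log^3T)$ on some group (Theorem 5.1). The groups are defined by $O(\log T)$ binary attributes, and each contains half of the population.

| Information available | Regret | Source |
|---|---|---|
| Full order, immediately | $\tilde\Theta(\sqrt T)$ | [BL20] |
| Everything except the current block | $\Omega(\sqrt{mT})$ | Standard (Proposition 3.1) |
| Timestamps only | $\tilde\Theta(\sqrt{mT})$ | Theorems 4.1, 5.1 |
| Timestamps, and order released every $L$ rounds | $\tilde\Theta(\sqrt{T+mL})$ | Theorems 4.1, 5.1 |
| Everything except the order of the current block | $\tilde\Theta(\sqrt T+m)$ | Theorems 4.1, 5.1 |

*Table 1. Worst-case multi-group regret when all blocks have length $m$.*

For example, take $m=\sqrt T$. A learner that has all completed blocks in order, and nothing else, suffers regret $\Omega(T^{3/4})$. Up to logarithms, so does a learner that has every block, including the current one, without its order. With both sources of information, regret $\tilde O(\sqrt T)$ is achievable. Our algorithm then updates its weights only $\sqrt T$ times, and between updates it needs only a sum of per-example statistics.

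### 1.2 Related Work

Online multi-group algorithms are based on sleeping experts [FSSW97, BM07, BL20, AAK+24] or on multi-objective games [LNPR22, DHL24, Oko26]. They feed the learner's performance back into its state in every round. Batch algorithms [RY21, TH22, GKR22, Oko26] can be run on shuffled data, but their guarantees assume i.i.d. examples. Bergam, Deng and Hsu [BDH26] separate one group from many in a different model, leave-one-out prediction. We know of no earlier study of how multi-group regret depends on timestamp resolution and release times.

The closest quantitative results concern delayed feedback. A delay of $m$ multiplies adversarial regret by $\sqrt m$, whereas its cost is additive for stochastic data [WO02, JGS13]. Shamir and Szlak [SS17] reduce this cost by letting the learner reorder the sequence. In our model no label is delayed, and the learner does not control the order.

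The link between path-independent payoffs and gradients of potentials is familiar from market making [ACV13] and potential-based regret minimization [HM01]. It motivates the closed paths in our lower bound. Jacobsen and Cutkosky [JC22] prove limits on the dynamic regret of algorithms like follow-the-regularized-leader. Order invariance is studied in [OI26] for learners whose state is a point estimate and a count.

Our algorithm uses the sleeping-experts vote, and a second-order potential with several learning rates in the style of [GSE14, KE15]. Varying a rate in order to create a useful negative term in the regret is an idea that appears in, for example, [ALNS17].

## 2 Preliminaries

### 2.1 Notation

Contexts lie in $\mathcal X$, actions and labels lie in $\mathcal Y$, and the loss is $\ell:\mathcal Y\times\mathcal Y\to[0,1]$. A group is identified with its indicator function. We assume $T\ge2$. For independent uniform signs $\varepsilon_b$ and reals $a_b$, we use Khintchine's inequality in the form
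$$\mathbb E\Big|\sum_b a_b\varepsilon_b\Big|\ge\Big(\tfrac13\sum_ba_b^2\Big)^{1/2}.\tag{1}$$

### 2.2 Online Multi-Group Learning

In round $t$, Nature picks $(x_t,y_t)$ and shows $x_t$. The learner draws $\hat y_t$ and then sees $y_t$. For $g\in\mathcal G$, let $T_g=\sum_tg(x_t)$ and
$$\mathrm{Reg}_T(\mathcal H,g)=\sum_{t=1}^Tg(x_t)\ell(\hat y_t,y_t)-\inf_{h\in\mathcal H}\sum_{t=1}^Tg(x_t)\ell(h(x_t),y_t).$$
We write $\overline{\mathrm{Reg}}_T$ for the same quantity with each $\ell(\hat y_t,y_t)$ averaged over the draw in round $t$. The two have the same expectation, even if Nature adapts to earlier predictions.

### 2.3 Timestamp Schedules

**Definition 2.1 (Schedule).** A schedule is a partition of the rounds into consecutive blocks of lengths $m_1,\dots,m_B$, together with indices $\tau_b\in\{b,\dots,B\}$. Block $b$ is *released* when block $\tau_b$ ends, and is *pending* during blocks $b,\dots,\tau_b$. The *peak backlog* is
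$$V=\max_{1\le c\le B}\ \sum_{b\,:\,b\le c\le\tau_b}m_b^2 .$$

Setting $\tau_b=B$ means that the order of block $b$ is never available. In a *periodic* schedule, all blocks have length $m$, and all pending blocks are released every $L$ rounds, where $m\mid L\mid T$. Then $V=mL$.

**Definition 2.2.** A learner *respects* a schedule, which it knows in advance, if the distribution of $\hat y_t$ is a function of:

- $x_t$ and a random seed drawn before the first round;
- the ordered examples of each released block;
- for each pending block, the multiset of its examples $(x_s,y_s)$ with $s<t$.

Such a learner keeps no other record. In particular, it does not store its own predictions, although it may recompute them where the order is known. This restriction is essential to the question: the objective in [DHL24] is a sum over triples $(x_s,\hat y_s,y_s)$, so the order enters it only through the predictions.

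## 3 Warm-up: Ignoring the Order or the Current Block

There are two simple ways to avoid needing the order of the current block. The first is to run exponential weights separately on each cell of the Venn diagram of $\mathcal G$. This uses no order information. However, with $k$ groups its bound is $O(\sqrt{2^kT\log|\mathcal H|})$, which is vacuous once $k\ge\log_2T$.

The second is to hold the predictor fixed during each block. The usual argument for delayed feedback shows what this costs.

**Proposition 3.1 (cf. [WO02]).** *Let $\mathcal G=\{\mathcal X\}$, let $\mathcal H$ consist of the constants $\pm1$, and use the zero-one loss. A learner that ignores the labels of the current block has worst-case expected regret at least $(\sum_bm_b^2/12)^{1/2}$.*

*Proof.* Give every round of block $b$ the same uniform label $\varepsilon_b$, independently across blocks. The expected regret is $\frac12\mathbb E|\sum_bm_b\varepsilon_b|$. Apply (1). ∎

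To do better, the learner must react to the current block. An informal example shows the danger in doing so. Suppose the learner leans toward the majority label of the block so far, and $g$ is half of the population. Nature divides the block into three phases.

1. Labels are positive on $g$ and negative elsewhere. There is no clear majority, so the learner gains nothing.
2. Labels are unbiased on $g$ and positive elsewhere, for twice as long. The majority becomes positive.
3. All labels are negative until both label sums return to zero. The learner leans the wrong way.

The learner loses on $g$, yet the completed block looks like noise once its order is erased. Section 4 shows how to react safely when the order is eventually released. Section 5 shows that every useful way of reacting can be attacked until then.

## 4 Multi-Group Learning with Late Timestamps

### 4.1 Algorithm

We first assume that the blocks are grouped into consecutive *epochs* with two properties:

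- **(E1)** The blocks of each epoch satisfy $\sum_bm_b^2\le V$.
- **(E2)** All blocks of an epoch are released before the next epoch starts.

Periodic schedules have this form. Appendix A.3 splits any schedule into logarithmically many of this form.

Let $\bar\eta=1/(120\sqrt V)$. An *expert* is a triple $i=(g_i,h_i,\eta_i)$ with $g_i\in\mathcal G$, $h_i\in\mathcal H$ and $\eta_i\in\{2^{-j}\bar\eta:0\le j\le\lceil\log_2T\rceil\}$. The number of experts is
$$N=|\mathcal G||\mathcal H|\,(1+\lceil\log_2T\rceil).$$
Each expert has a weight $q_i$, initially $1$, and counters $Z_i,n_i$, initially $0$. To *settle expert $i$ with offset $\psi$* means to set
$$q_i\leftarrow q_i\exp(\eta_iZ_i+\psi-16\eta_i^2n_i)\tag{2}$$
and then reset both counters to $0$.

**Algorithm 1.** For each block, of length $m$, do the following.

1. **Freeze a vote.** Define
$$v_i=1+8\eta_iZ_i,\qquad \rho_i(x)=\frac{\eta_iq_ig_i(x)}{\sum_j\eta_jq_jg_j(x)},\qquad \bar p_i(x)=\frac{\rho_i(x)v_i}{\sum_j\rho_j(x)v_j},$$
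$$z_i(x,y)=g_i(x)\Big(\sum_j\bar p_j(x)\ell(h_j(x),y)-\ell(h_i(x),y)\Big).$$

2. **Predict.** In the $s$-th round of the block, let $D_i$ be the sum of $z_i$ over the block's $s-1$ earlier examples, and put
$$u_i=8\eta_i(2-s/m)D_i .$$
Given the context $x$, predict $h_i(x)$ with probability
$$p_i=\Big(1-\sum_j\rho_j(x)u_j\Big)\bar p_i(x)+\rho_i(x)u_i .$$

3. **Accumulate.** After the block, add to $Z_i$ the sum of $z_i$ over the block. Add to $n_i$ the number of its contexts that lie in $g_i$.

4. **Settle.**
   - If the epoch continues, settle each expert that has $|\eta_iZ_i|\ge1/16$, with offset $1/900$.
   - If the epoch is over, replay it once it has been released. Settle every expert with offset $-\eta_iE_i$, where $E_i$ is the sum of
$$e_i=g_i(x)\sum_j\rho_j(x)u_jz_j(x,y)$$
over the rounds since $i$ was last settled.

If $x$ lies in no group, the prediction is arbitrary and $z_i=e_i=0$ for all $i$.

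The functions $z_i$ are fixed during a block, so $D_i$, $Z_i$ and $n_i$ can be computed from multisets. Only $E_i$ requires the order, and by (E2) that order is available when it is needed.

### 4.2 Regret Guarantees

Let $J=1+\lfloor\log_2B\rfloor$. For periodic schedules, take $J=1$ instead.

**Theorem 4.1.** *Let $\mathcal G$ and $\mathcal H$ be finite. For every schedule, there is a learner that respects it and satisfies, on every sequence and for every $g\in\mathcal G$,*
$$\overline{\mathrm{Reg}}_T(\mathcal H,g)\le12\sqrt{J\,T_g\ln N}+240\,J\sqrt V\,\ln N .$$

In the $\sigma$-smooth setting considered in [DHL24], the law of $x_t$ given the past has density at most $1/\sigma$ with respect to a base distribution $\mu$ that the learner can sample.

**Corollary 4.2.** *In the $\sigma$-smooth setting with binary labels, let $\mathcal G$ and $\mathcal H$ have VC dimension at most $d\ge1$, and put $\Lambda=d\log(T/\sigma)$. For every schedule, there is a learner that respects it and satisfies, for every $g\in\mathcal G$,*
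$$\mathbb E[\mathrm{Reg}_T(\mathcal H,g)]=O\Big(\sqrt{J\Lambda\,\mathbb E[T_g]}+J\Lambda\sqrt V\Big).$$

**Technical details.** Between two settlements, the regret to expert $i$ is $Z_i-E_i$. The first term is the regret of the frozen vote, and the second is the effect of the corrections $u$. The proof in Appendix A deals with three difficulties.

First, an exponential update incurs a second-order cost of order $\eta_i^2Z_i^2$. Left unpaid, these costs add up over all blocks, as in Proposition 3.1. The terms $v_i$ and $u_i$ deliberately overreact to recent regret, and this earns a matching multiple of $\eta_i^2Z_i^2$.

Second, overreacting creates a new cost of order $\eta_i^2E_i^2$. It can be large even when $Z_i=0$, as in the example of Section 3. The decreasing factor $2-s/m$ pays for it. This factor earns a multiple of the time average of $D_i^2$, and the corrections can be large only when those averages are large.

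Third, a weight may need updating before $E_i$ is known. This happens only when $|Z_i|$ is large. By then the first effect has earned enough to cover the worst possible value of $E_i$.

## 5 A Lower Bound for Every Schedule

Let $k=\lceil\log_2T\rceil+8$ and $\mathcal X=\{0,1\}^k$. Let $\mathcal G$ consist of the $2k$ sets obtained by fixing one coordinate. Let $\mathcal H$ consist of the constants $\pm1$, and use the zero-one loss.

**Theorem 5.1.** *For every schedule and every learner that respects it, there are a group $g\in\mathcal G$ and a distribution over example sequences such that*
$$\mathbb E[\mathrm{Reg}_T(\mathcal H,g)]\ge\max\Big\{\frac{\sqrt T}{7},\ \frac{\sqrt V}{10^5k^3}\Big\}.$$
*The sequence does not depend on the learner's predictions, and each context is uniform given all earlier examples.*

The instance is thus $1$-smooth. With the full order, its regret is $O(\sqrt{T\log k})$ [BL20].

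**Technical details.** Call a distribution over blocks *silent* if the multiset of its examples is distributed exactly as pure noise. The main step, Lemma B.1, says that a rule which profits from a small drift in the labels must lose, on some group, against some silent distribution. Nature picks a secret group and mixes rare drifts with silent attacks on that group. The attacks cancel the learner's profit, and the pending blocks reveal nothing about which group is under attack. Meanwhile the drifts give the best constant an advantage of order $\sqrt V/k^3$.

To prove the lemma, we view a block as a path of cumulative label sums. If no closed path hurts $g$, then the profit on $g$ hardly depends on the data outside $g$. Applying this to each attribute in turn replaces a common drift by independent drifts at all $2^k$ contexts, from which almost no profit is possible.

The difficulty is that the rule knows how many examples the block contains so far. Running a path backwards therefore does not negate its profit. One random time shift would leave an additive error far too large to sum over many blocks. We use $k$ shifts and show that each one halves the remaining error. The proof is in Appendix B.

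## 6 Conclusion and Future Work

Up to logarithmic factors, the cost of missing order information is the square root of the peak number of tied pairs. In particular, regret $\tilde O(\sqrt T)$ is achievable in the worst case exactly when $V=\tilde O(T)$. We have not determined the logarithmic factors. Algorithm 1 also enumerates the group-hypothesis pairs, and we do not know whether the same tradeoff can be attained with the optimization oracle of [DHL24].

## Appendix A: Proofs for Section 4

We assume (E1) and (E2) until the last paragraph of A.3.

### A.1 One round

Fix a round in a block of length $m$, and suppress the arguments $x,y$. Step 4 ensures that $|\eta_iZ_i|<1/16$ at the start of every block. Hence $v_i\in[1/2,3/2]$ and $\bar p_i\ge\rho_i/3$. Since $|z_i|\le1$ and $m\le\sqrt V$,
$$|u_i|\le16\bar\eta m\le2/15,\qquad |e_i|\le16\bar\eta m.\tag{3}$$
It follows that $p_i\ge\rho_i(13/45-2/15)\ge0$. The $p_i$ sum to one, so the prediction is well defined. By the definition of $p$, the regret to expert $i$ in this round is
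$$g_i(x)\Big(\sum_jp_j\ell(h_j(x),y)-\ell(h_i(x),y)\Big)=z_i-e_i.\tag{4}$$

Define the *credit* of expert $i$ in this round by
$$C_i=\eta_i\Big[(v_i+u_i)z_i-e_i+\frac{4\bar\eta V}{m}(e_i^2-u_i^2)\Big].$$

**Lemma A.1.** *In every round, $\sum_iq_iC_i\le0$.*

*Proof.* Let $w=\sum_i\eta_iq_ig_i(x)$. If $w=0$, then every $C_i\le0$. Otherwise put $\gamma=\sum_j\rho_ju_jz_j$, so that $e_i=g_i(x)\gamma$.

Because $\bar p_i$ is proportional to $\eta_iq_iv_ig_i(x)$, we have $\sum_i\eta_iq_iv_iz_i=0$. Next,
$$\sum_i\eta_iq_ie_i=w\gamma=\sum_i\eta_iq_iu_iz_i .$$
Finally, Jensen's inequality gives
$$\sum_i\eta_iq_ie_i^2=w\gamma^2\le w\sum_i\rho_iu_i^2\le\sum_i\eta_iq_iu_i^2 .$$
These three relations prove the lemma. ∎

### A.2 One segment

The settlements of an expert divide the rounds into *segments*. Each segment is a union of blocks from one epoch, and the expert's weight is constant on it. For the analysis, we carry out the settlement after the final epoch as well.

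Fix an expert and one of its segments, and drop the index $i$. Let $Z,E,n$ be the totals over the segment, and let $C_t$ be the credit in round $t$.

**Lemma A.2.** $\displaystyle\sum_tC_t\ge\eta(Z-E)+4\eta^2(Z^2+E^2)-8\eta^2n$.

*Proof.* Consider a block of the segment, of length $m$, and index its rounds by $s$. Let $Z^0$ be the counter at its start, and let $n'$ be the number of its contexts in the expert's group. Put $D_s=z_1+\dots+z_s$ and $\omega_s=2-s/m$, so that $u_s=8\eta\omega_sD_{s-1}$.

The identity $2D_{s-1}z_s=D_s^2-D_{s-1}^2-z_s^2$ and summation by parts give
$$\sum_{s=1}^mu_sz_s=4\eta\Big[D_m^2+\frac1m\sum_{s<m}D_s^2-\sum_{s=1}^m\omega_sz_s^2\Big].$$
The last sum is at most $2n'$. Since $256\bar\eta^2V\le1$, we also have
$$\frac{4\bar\eta V}{m}\sum_{s=1}^mu_s^2\le\frac{4\bar\eta V}{m}\cdot256\eta^2\sum_{s<m}D_s^2\le\frac{4\eta}{m}\sum_{s<m}D_s^2 .$$
Together with $\sum_svz_s=D_m+8\eta Z^0D_m$, these yield
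$$\sum_{s=1}^m\Big[(v+u_s)z_s-\frac{4\bar\eta V}{m}u_s^2\Big]\ge D_m+4\eta\big[(Z^0+D_m)^2-(Z^0)^2\big]-8\eta n'.$$
Over the blocks of the segment, the right side telescopes to $Z+4\eta Z^2-8\eta n$.

Now let $m(t)$ be the length of the block containing round $t$. By (E1), $\sum_tm(t)\le V$ over the segment. Cauchy–Schwarz gives $E^2\le V\sum_te_t^2/m(t)$, and so
$$\sum_t\Big[-e_t+\frac{4\bar\eta V}{m(t)}e_t^2\Big]\ge-E+4\eta E^2 .$$
Add the two bounds and multiply by $\eta$. ∎

**Lemma A.3.** *If the settlement at the end of the segment changes the weight from $q$ to $q'$, then*
$$\exp\big(\eta(Z-E)-16\eta^2n\big)\le q'/q\le1+\sum_tC_t .$$

*Proof.* By (3) and (E1), $\eta|E|\le16\bar\eta^2V=1/900$. Both possible offsets therefore satisfy $\psi\ge-\eta E$, which gives the first inequality.

For the second, put $\nu=16\eta^2n$. Since $n\le V$, we have $\nu\le1/900$. Also $|\eta Z|\le1/16+1/120$. So the exponent in (2) lies in $[-1,1]$, where $e^r\le1+r+r^2$. Using $(\eta Z+\psi-\nu)^2\le3(\eta^2Z^2+\psi^2+\nu^2)$ and $3\nu^2\le\nu/2$, we obtain
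$$q'/q\le1+\eta Z+3\eta^2Z^2+(\psi+3\psi^2)-8\eta^2n .$$
If $\psi=-\eta E$, Lemma A.2 finishes the proof. Otherwise $\psi=1/900$ and $|\eta Z|\ge1/16$. In that case
$$\psi+3\psi^2\le-\eta E+\tfrac1{300}\le-\eta E+\eta^2Z^2,$$
and Lemma A.2 again finishes the proof. ∎

### A.3 Proof of Theorem 4.1

Sum $q'-q\le q\sum_tC_t$ over all experts and segments. By Lemma A.1, the final weights sum to at most $N$. Then (4) and the first inequality of Lemma A.3 show that, for every $g$ and every rate $\eta$ in the grid,
$$\overline{\mathrm{Reg}}_T(\mathcal H,g)\le\frac{\ln N}{\eta}+16\eta T_g .$$
Assume $T_g>0$, and let $\eta^*=\sqrt{\ln N/(16T_g)}$. If $\eta^*\ge\bar\eta$, the choice $\eta=\bar\eta$ gives at most $2\ln N/\bar\eta$. Otherwise the grid contains a rate in $[\eta^*/2,\eta^*]$, which gives at most $12\sqrt{T_g\ln N}$. Thus
$$\overline{\mathrm{Reg}}_T(\mathcal H,g)\le12\sqrt{T_g\ln N}+240\sqrt V\ln N.\tag{5}$$
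This proves the theorem for periodic schedules.

For a general schedule, let $c_b$ be the integer in $[b,\tau_b]$ that is divisible by the largest power of two, $2^j$. Call $j$ the *level* of $b$. The integer $c_b$ is unique, since a multiple of $2^{j+1}$ lies between any two odd multiples of $2^j$. Run one copy of Algorithm 1 on the blocks of each level, letting blocks with the same $c_b$ form an epoch. These blocks are all pending during block $c_b$, so (E1) holds. If $b,b'$ have level $j$ and $c_b<c_{b'}$, then $c_b+2^j$ lies strictly between $c_b$ and $c_{b'}$ and belongs to neither $[b,\tau_b]$ nor $[b',\tau_{b'}]$. Hence $\tau_b<b'$, and (E2) holds. There are at most $J$ levels. Summing (5) over them and applying Cauchy–Schwarz proves the theorem. ∎

### A.4 Proof of Corollary 4.2

We use the coupling lemma of [HRS21], in the form for general base measures given in [BDGR22]. For any integer $K\ge1$, a $\sigma$-smooth sequence can be coupled with i.i.d. draws $U=(U_{t,j})_{t\le T,\,j\le K}$ from $\mu$ so that, with probability at least $1-Te^{-\sigma K}$, every $x_t$ lies in $\{U_{t,1},\dots,U_{t,K}\}$. Take $K=\lceil2\sigma^{-1}\ln T\rceil$.

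As its seed, the learner draws a sample $U'$ of size $KT$ from $\mu$. It keeps one representative group and one representative hypothesis for each pattern realized on $U'$, and applies Theorem 4.1 to these finite classes. By Sauer's lemma, $\ln N=O(\Lambda)$.

Apply the coupling conditionally on $U'$, so that $U$ and $U'$ are independent. By randomly swapping corresponding points of the two samples, the probability that two members of one class agree on $U'$ but disagree on at least $r$ points of $U$ is at most $(2KT+1)^{2d}2^{-r}$. This is at most $1/T$ for some $r=O(\Lambda)$.

So with probability at least $1-3/T$, every group and hypothesis agrees with its representative in all but $r$ rounds. Passing to representatives then changes the regret by at most $2r$ and the group size by at most $r$. The failure event contributes at most $3$ to the expectation. Theorem 4.1 and Jensen's inequality give the result. ∎

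## Appendix B: Proof of Theorem 5.1

In this instance,
$$\mathrm{Reg}_T(\mathcal H,g)=\frac12\Big|\sum_tg(x_t)y_t\Big|-\frac12\sum_tg(x_t)y_t\hat y_t.\tag{6}$$
We call the last sum the learner's *gain* on $g$. We use the constants
$$\kappa=\frac1{8k},\qquad a=\frac1{1024k^2},\qquad\beta=\frac{8a}{\kappa}=\frac1{16k},\qquad\alpha=\frac1{10k+1}.$$
Note that $4a\le\kappa$.

### B.1 The one-block lemma

Fix a block length $m$. A *rule* is a function $f(S,x)\in[-1,1]$ of a context $x$ and a multiset $S$ of fewer than $m$ examples. It represents an expected prediction. For a law $Q$ on sequences of $m$ examples, let
$$\Gamma_g(f,Q)=\frac1m\,\mathbb E_Q\sum_{t=1}^mg(x_t)y_tf(S_{t-1},x_t),$$
where $S_t$ is the multiset of the first $t$ examples.

Call $Q$ *legal* if each context is uniform given the earlier examples. Call it *silent* if it is legal and $S_m$ is distributed as the multiset of $m$ independent uniform elements of $\mathcal X\times\{\pm1\}$. These conditions are linear in $Q$, so the silent laws form a polytope $\mathcal Q$. Put
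$$\delta_g(f)=-\min_{Q\in\mathcal Q}\Gamma_g(f,Q),\qquad\Delta(f)=\sum_{g\in\mathcal G}\delta_g(f).$$
Independent uniform examples are silent and give zero gain, so $\delta_g(f)\ge0$.

**Lemma B.1.** *There are legal laws $Q^+,Q^-$ such that, for every $g\in\mathcal G$:*

1. *$\mathbb E_{Q^\pm}\sum_tg(x_t)y_t=\pm am/2$;*
2. *for $Q^*=\frac12(Q^++Q^-)$ and every rule $f$, we have $\Gamma_g(f,Q^*)\le5\Delta(f)+5am2^{-k}$.*

We prove this in B.2–B.4. Fix $f$ and omit it from $\delta_g$ and $\Delta$. For $u,v\in\mathbb R^{\mathcal X}$, products are pointwise and $\langle u,v\rangle=2^{-k}\sum_xu(x)v(x)$.

### B.2 Blocks as paths

A *path* is a continuous piecewise linear map $\Theta:[0,1]\to\mathbb R^{\mathcal X}$ with $\Theta(0)=0$ and $\|\dot\Theta\|_\infty\le1$. It defines a law $Q_\Theta$ as follows. Draw $m$ independent triples $(s,x,y)$, where $s\in[0,1]$ and $x\in\mathcal X$ are independent and uniform, and $\mathbb E[y\mid s,x]=\dot\Theta(s)(x)$. Present the pairs $(x,y)$ in increasing order of $s$.

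Given the sorted times, the examples are independent with uniform contexts, so $Q_\Theta$ is legal. Before sorting, the pairs are i.i.d. with $\mathbb E[y\mid x]=\Theta(1)(x)$. Hence $Q_\Theta$ is silent whenever $\Theta(1)=0$.

For $\|u\|_\infty\le s\le1$, form a random multiset $S$ from $m-1$ independent trials. Each trial contributes $(x',y')$ with probability $2^{-k}(s+y'u(x'))/2$, and contributes nothing with probability $1-s$. Define
$$P(s,u)(x)=\mathbb Ef(S,x).$$
If one of the triples has time $s$, then the multiset preceding it has exactly this law with $u=\Theta(s)$, independently of that triple's context and label. Therefore
$$\Gamma_g(f,Q_\Theta)=\int_0^1\big\langle P(s,\Theta(s)),\,g\dot\Theta(s)\big\rangle\,ds.\tag{7}$$

From now on, $u$ and $v$ range over the ball $\|\cdot\|_\infty\le a$. Define
$$P_0(s,u)=\frac{P(s,u)-P(s,-u)}2,\qquad P_{i+1}(s,u)=\frac1{2\kappa}\int_{-\kappa}^{\kappa}P_i(s+r,u)\,dr .$$
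For $0\le i\le k$, the function $P_i$ is defined for $s\in[\frac14+i\kappa,\frac34-i\kappa]$. It is continuous, bounded by $1$, and odd in $u$.

Suppose $\Theta$ stays in the ball and moves only during this interval. Its *$i$-fold randomization* is obtained by multiplying it by a uniform sign and shifting it in time by a sum of $i$ independent uniform variables on $[-\kappa,\kappa]$. The resulting mixture of laws satisfies (7) with $P_i$ in place of $P$. It is silent if $\Theta(1)=0$.

### B.3 Freezing time

Let $I_i=[\frac14+2i\kappa,\frac34-2i\kappa]$, so that $I_k=\{\frac12\}$. For any $g\subseteq\mathcal X$, define
$$W_i^g(s,u)=\int_0^1\langle P_i(s,zu),gu\rangle\,dz .$$
This is the gain on $g$ along the straight line from $0$ to $u$, with the clock held at $s$. Let
$$M_i=\sup\big\{|W_i^g(s,u)|:\ g\in\mathcal G,\ s\in I_i,\ \|u\|_\infty\le a\big\}.$$
Clearly $M_0\le a$.

**Lemma B.2.** *Let $i<k$, $s\in I_{i+1}$ and $g\in\mathcal G$. If $\vartheta:[0,1]\to[s,s+4a]$ is affine, then*
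$$\Big|\int_0^1\langle P_{i+1}(\vartheta(z),zu),gu\rangle\,dz-W_{i+1}^g(s,u)\Big|\le\beta M_i .$$

*Proof.* By the definition of $P_{i+1}$,
$$P_{i+1}(\vartheta(z),zu)-P_{i+1}(s,zu)=\int_s^{\vartheta(z)}\frac{P_i(r+\kappa,zu)-P_i(r-\kappa,zu)}{2\kappa}\,dr .$$
Take the inner product with $gu$, integrate over $z$, and exchange the integrals. For fixed $r\in[s,s+4a]$, the set $\{z:\vartheta(z)\ge r\}$ is empty or an interval $[z_0,z_1]$. Both times $r\pm\kappa$ lie in $I_i$, so
$$\int_{z_0}^{z_1}\langle P_i(r\pm\kappa,zu),gu\rangle\,dz=W_i^g(r\pm\kappa,z_1u)-W_i^g(r\pm\kappa,z_0u)$$
has absolute value at most $2M_i$. The total is at most $4a\cdot4M_i/(2\kappa)=\beta M_i$. ∎

**Lemma B.3.** *Let $i<k$, $s\in I_{i+1}$ and $g\in\mathcal G$. If $u$ and $v$ agree on $g$, then*
$$|W_{i+1}^g(s,u)-W_{i+1}^g(s,v)|\le\delta_g+2\beta M_i .$$

*Proof.* Consider the path that rests at $0$ until time $s$ and then moves linearly:

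- to $u$ during $[s,s+a]$;
- to $v$ during $[s+a,s+3a]$;
- back to $0$ during $[s+3a,s+4a]$, where it stays.

Its $(i+1)$-fold randomization is silent. The middle leg contributes nothing to the gain on $g$, because $g(v-u)=0$. Hence
$$\int_0^1\langle P_{i+1}(s+az,zu),gu\rangle\,dz-\int_0^1\langle P_{i+1}(s+4a-az,zv),gv\rangle\,dz\ge-\delta_g .$$
Apply Lemma B.2 to both integrals. Exchanging $u$ and $v$ gives the other direction. ∎

### B.4 Each random shift halves the error

**Lemma B.4.** *For $i<k$, we have $M_{i+1}\le\frac12M_i+2\Delta+am2^{-k}$.*

*Proof.* Fix $s\in I_{i+1}$. Write $W^g(u)=W^g_{i+1}(s,u)$ and $W=W^{\mathcal X}$. The function $W$ is even, and $W=W^g+W^{1-g}$. Let $d_g=\delta_g+2\beta M_i$, and put
$$A=\sum_{g\in\mathcal G}d_g=\Delta+M_i/4 .$$

Let $g_j$ be the group on which coordinate $j$ equals $1$. Define random sign functions on $\mathcal X$ as follows. The function $\xi_0$ is a uniform constant sign, and
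$$\xi_j=g_j\xi_{j-1}+(1-g_j)\xi'_{j-1},$$
where $\xi'_{j-1}$ is an independent copy of $\xi_{j-1}$. By induction, $\xi_j$ assigns independent uniform signs to the $2^j$ cells determined by the first $j$ coordinates.

The vector $\xi_ju$ agrees with $\xi_{j-1}u$ on $g_j$, and with $\xi'_{j-1}u$ on its complement. Applying Lemma B.3 to both groups gives
$$|\mathbb EW(\xi_ju)-\mathbb EW(\xi_{j-1}u)|\le d_{g_j}+d_{1-g_j}.$$
Since $W$ is even, $\mathbb EW(\xi_0u)=W(u)$. Summing over $j$ gives $|W(u)-\mathbb EW(\xi_ku)|\le A$.

Next, fix $x$ and all values of $\xi_k$ except $\xi_k(x)$. For the two values of $\xi_k(x)$, the multisets defining $P(r,z\xi_ku)$ can be coupled to agree unless some trial has context $x$. That event has probability at most $m2^{-k}$. Thus
$$\big|\mathbb E[\xi_k(x)P(r,z\xi_ku)(x)]\big|\le m2^{-k}\qquad\text{for }r\in I_0,\ |z|\le1 .$$
The same bound holds for $P_{i+1}$ by averaging. Hence $|\mathbb EW(\xi_ku)|\le am2^{-k}$, and
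$$|W(u)|\le A+am2^{-k}\qquad\text{for every }u\text{ in the ball}.$$

Finally, $u$ and $gu$ agree on $g$, and $W^g(gu)=W(gu)$. So $|W^g(u)|\le d_g+|W(gu)|\le2A+am2^{-k}$, which is the claim. ∎

*Proof of Lemma B.1.* Iterating Lemma B.4 gives $M_i\le4\Delta+2am2^{-k}+a2^{-i}$. In particular, both $M_{k-1}$ and $M_k$ are at most $4\Delta+4am2^{-k}$.

Take the path that moves linearly from $0$ to the constant vector $a\mathbf 1$ during $[\frac12,\frac12+a]$, and rests at all other times. Let $Q^*$ be its $k$-fold randomization, and let $Q^\pm$ be the laws conditional on the sign. They are legal and do not depend on $f$. Each group has mass $1/2$, which gives part 1. By (7) and Lemma B.2,
$$\Gamma_g(f,Q^*)=\int_0^1\big\langle P_k(\tfrac12+az,\,za\mathbf 1),\,ag\big\rangle\,dz\le M_k+\beta M_{k-1}\le5\Delta+5am2^{-k}.\qquad∎$$

### B.5 Combining the blocks

Since $(1-\alpha)/(2k)=5\alpha$, Lemma B.1 shows that every rule $f$ satisfies
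$$\min_{(Q_g)\in\mathcal Q^{\mathcal G}}\ \frac1{2k}\sum_{g\in\mathcal G}\Gamma_g\big(f,\ \alpha Q^*+(1-\alpha)Q_g\big)\le5\alpha am2^{-k}.\tag{8}$$
The expression being minimized is affine in each of $f$ and $(Q_g)$, and both range over finite-dimensional polytopes. By the minimax theorem, one family $(Q_g)$ of silent laws achieves the bound in (8) for all rules at once. Fix such a family for each block length.

Let $c$ attain the maximum in Definition 2.1, and let $\mathcal B$ be the set of blocks pending during block $c$. Draw a target $g\in\mathcal G$ uniformly. Given $g$, generate the blocks independently:

- For $b\in\mathcal B$, draw a uniform sign $\varepsilon_b$. Use the law $Q^{\varepsilon_b}$ with probability $\alpha$, and the law $Q_g$ otherwise.
- For $b\notin\mathcal B$, use independent uniform examples.

Given $g$ and all earlier examples, each context is uniform.

**The learner's gain.** Outside $\mathcal B$, the expected gain is zero. Consider $b\in\mathcal B$. Every earlier block of $\mathcal B$ is pending throughout block $b$, so the learner sees only its multiset. The law of that multiset does not depend on $g$, because all the laws $Q_g$ are silent.

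It follows that the learner's seed and its information about earlier blocks are jointly independent of the target and of block $b$. Conditionally on them, its expected prediction in block $b$ is a rule. By (8), its expected gain on the target in this block is at most $5\alpha am_b^22^{-k}$. Since $\sqrt V\le T\le2^k/256$, summing over $\mathcal B$ gives
$$\mathbb E\sum_tg(x_t)y_t\hat y_t\le5\alpha aV2^{-k}\le\frac5{256}\,\alpha a\sqrt V .$$

**The comparator's gain.** The sum of $g(x_t)y_t$ over a block depends only on its multiset, so it has mean zero under a silent law. Condition on the signs $\varepsilon_b$, and apply Jensen's inequality, part 1 of Lemma B.1, and (1):
$$\mathbb E\Big|\sum_tg(x_t)y_t\Big|\ge\frac{\alpha a}2\,\mathbb E\Big|\sum_{b\in\mathcal B}\varepsilon_bm_b\Big|\ge\frac{\alpha a\sqrt V}{2\sqrt3}.$$

By (6), the expected regret on the target is at least
$$\frac12\Big(\frac1{2\sqrt3}-\frac5{256}\Big)\alpha a\sqrt V\ \ge\ \frac{\alpha a\sqrt V}8\ \ge\ \frac{\sqrt V}{10^5k^3}.$$
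Some fixed target $g$ achieves at least this average.

For the other term of the theorem, use independent uniform examples in all rounds. The expected gain is zero. Conditioning on the labels in (6) and applying (1) gives expected regret at least $\frac14\mathbb E|\sum_ty_t|\ge\sqrt T/7$ on every group. Taking the better of the two constructions proves Theorem 5.1. ∎
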